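\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Can one compute how many moments MMD compares?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Takhanov showed that the Maximum Mean Discrepancy (MMD) of a kernel with a pseudo-differential symbol of rank $r$ compares $r$ local moments. For a general symbol he bounded the error of such a description by a tail of singular values. A kernel has many symbols, so this bound can be far from the truth. We determine how far any computable bound can improve on it.

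For periodic kernels on $\R^n$ we give an algorithm which, whenever $r$ local moments suffice, finds $nr$ local moments that reproduce MMD with any prescribed accuracy. In the plane this is exactly optimal. For every $r\geq 2$ there is $\epsilon_r>0$ such that no algorithm distinguishes kernels with a symbol of rank $r$ from kernels for which any $2r-1$ local moments leave an error of at least $\epsilon_r$. Moreover, there is a single smooth computable kernel whose MMD is given by $r$ local moments, although $2r$ are needed to approximate it if the features are to be computable. For compactly supported kernels on the line, distinguishing $r$ from $2r-1$ moments is NP-hard.
\end{abstract}

\section{Introduction}

Kernel two-sample tests~\cite{Gretton} and moment matching networks~\cite{Li} compare probability measures by means of
$$
\MMD_K(\mu,\nu)^2=\iint K(y,y')\,d(\mu-\nu)(y)\,d(\mu-\nu)(y').
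$$
To explain what this distance sees, Takhanov~\cite{Takhanov} writes the kernel as $K=K^F$, where $F$ is the symbol of a pseudo-differential operator. If $F(x,y)=\sum_{i=1}^r f_i(x)g_i(y)$, the distance compares local averages of the $r$ features $g_i$, called local moments. For a general kernel he defines $d_K(r)$, the least distance from a symbol of $K$ to a symbol of rank $r$, and proves
\begin{equation}\label{svd}
d_K(r)\leq C_F\sum_{i>r}\sigma_i .
\end{equation}
Here $\sigma_i$ are the singular values of a Hilbert--Schmidt symbol $F$ of $K$, and $C_F$ is a uniform bound for its right singular vectors. The least uniform error $e_K(r)$ with which $r$ local moments reproduce $\MMD_K$ is at most $2d_K(r)$.

Unlike the corresponding fact in principal component analysis, \eqref{svd} has no converse, since its right side depends on the choice of $F$. Even the natural choice, the positive square root, can overestimate the number of moments by an arbitrary factor (Example~\ref{root}). This raises a question: can~\eqref{svd} be replaced by a quantity computed from $K$, spectral or not, that is small whenever $r$ moments suffice?

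We study the question for periodic kernels of finite range. Such kernels have a finite description but, like translation invariant kernels, do not decay along the diagonal. We show that for any tolerance $\gamma>0$ one can compute a number $b$ with
\begin{equation}\label{twosided}
e_K(nr)\leq b\leq C_n\big(r^3e_K(r)\big)^{1/4}+\gamma ,
\end{equation}
together with $nr$ local moments whose error is at most $b$. So there is a two-sided estimate, at the price of a factor $n$ in the number of moments.

Our main result is that in the plane this price cannot be lowered by a single moment. For every $r\geq2$ it is undecidable whether $d_K(r)=0$ or $e_K(2r-1)\geq\epsilon_r$, where $\epsilon_r>0$ depends only on $r$. Thus, for $n=2$ and $R\geq r\geq 2$, \emph{one can algorithmically distinguish $e_K(r)=0$ from $e_K(R)>\epsilon$, given $K$ and $\epsilon$, if and only if $R\geq2r$.} The lower bound concerns the MMD distance itself, so it does not depend on the symbol or on the norm used for symbols. The hard kernels are specially constructed, and $\epsilon_r$ is very small. For $n\geq3$ we do not know where between $2r$ and $nr$ the threshold lies.

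The proof reduces tiling problems to low-rank completion of Gram matrices, and the latter to local moments. The second reduction is the main difficulty. In a completion problem most entries are hidden, whereas a kernel reveals all its values. Also, a kernel with $R$ local moments has the form $g(y)^\ast k(y'-y)g(y')$ with an \emph{unknown} matrix function $k$, so different pairs of points may use different sesquilinear forms. We hide entries by placing the corresponding pairs at displacements where the intended $k$ vanishes. We then plant many copies of the problem, and show that for any positive definite $k$ there is a copy in which all prescribed entries use nearly the same inner product.

We know of no earlier result on the computability or complexity of $d_K$ or $e_K$. The closest work concerns finite matrices. Peeters~\cite{Peeters} reduced colouring to low-rank completion. Hardt, Meka, Raghavendra and Weitz~\cite{Hardt} proved that it is NP-hard to distinguish rank $r$ from rank at least $2r$ in positive semidefinite completion, and Chawin and Haviv~\cite{Chawin} obtained larger gaps. Our Proposition~\ref{gadget} adapts the idea of~\cite{Hardt} of encoding a variable by an orthonormal frame. Periodic satisfiability and its drawings in the plane appear in~\cite{Freedman,Abel}. Proposition~\ref{ramsey} uses the iterated weak limits behind the stability of Hilbert spaces~\cite{Krivine}. Finally, the patching in our algorithm is analogous to Schmerl's use of two alternating palettes in computable graph colouring, where a sharp threshold near the factor two also occurs~\cite{Schmerl}.

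\section{Preliminaries}

Inner products are conjugate-linear in the first argument. We write $[m]=\{1,\dots,m\}$, and $\e_1,\e_2,\dots$ are the standard basis vectors. The Euclidean norm is $|\cdot|$, the maximum norm is $|\cdot|_\infty$, and matrices carry the operator norm. A matrix function $k$ on an abelian group is positive definite if $\sum_{s,t}v_s^\ast k(t-s)v_t\geq0$ for every finitely supported family of vectors $v_t$.

\subsection{Symbols and local moments}

By a \emph{symbol} we mean a function $F(x,y)$ for which $y\mapsto F_y=F(\cdot,y)$ is a bounded continuous map from $\R^n$ to $L_2(\R^n)$. Let $U^z$ be multiplication by $e^{\ii x^Tz}$. The kernel defined by $F$ is
$$
K^F(y,y')=\langle U^yF_y,U^{y'}F_{y'}\rangle .
$$
Up to normalization, it is the kernel of $\mathcal F F(x,D)^\dag F(x,D)\mathcal F^{-1}$. In~\cite{Takhanov} symbols also belong to a class $S^m_{1,0}$. We drop this requirement because it excludes periodic features. Proposition~\ref{schwartz} gives versions of the lower bound that stay inside that class.

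A symbol $G$ has \emph{rank at most $r$} if $G(x,y)=\sum_{i=1}^rf_i(x)g_i(y)$ with $f_i\in L_2(\R^n)$ and bounded continuous \emph{features} $g_i$. Then
\begin{equation}\label{model}
K^G(y,y')=g(y)^\ast k(y'-y)g(y'),\qquad k_{ij}(t)=\langle f_i,U^tf_j\rangle ,
\end{equation}
and $k$ is positive definite. After applying a fixed matrix to $g$ we may take the $f_i$ orthonormal, so that $k(0)=I$ and $|g(y)|^2=K^G(y,y)$. We call the features \emph{computable} if a program evaluates them on $\Z^n$ to any precision. Nothing is assumed about the computability of the $f_i$.

With the supremum taken over probability measures, let
\begin{gather*}
\Delta(K,G)=\sup_{\mu,\nu}|\MMD_K(\mu,\nu)-\MMD_{K^G}(\mu,\nu)|,\\
e_K(r)=\inf_{{\rm rank}\,G\leq r}\Delta(K,G),\qquad
d_K(r)=\inf_{K^F=K,\ {\rm rank}\,G\leq r}\ \sup_y\|F_y-G_y\| .
\end{gather*}
The last supremum is the norm $\|F(D,x)-G(D,x)\|_{2,\infty}$ of~\cite{Takhanov}. The triangle inequality gives $e_K(r)\leq2d_K(r)$.

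\begin{proposition}\label{compare}
Let $K$ be a real Mercer kernel with $K(y,y)\leq1$ that vanishes for large $|y-y'|$, and let $G$ have finite rank. Put $\Delta=\Delta(K,G)$ and $\beta=\sup|K-\re K^G|$. Then $\Delta\leq2\sqrt\beta$, and $\beta\leq6\Delta$ if $\Delta\leq1$.
\end{proposition}
\begin{proof}
The squares of the two MMD distances differ by at most $4\beta$, which gives the first inequality.

Let $\nu_m$ be uniform on $\{\e_1,2\e_1,\dots,m\e_1\}$. By~\eqref{model} and the Riemann--Lebesgue lemma, $\iint K^G d\nu_m d\nu_m\to0$, and the same holds for $K$. Comparing $\delta_y$ with $\nu_m$, we get $|K(y,y)^{1/2}-K^G(y,y)^{1/2}|\leq\Delta$, so the diagonals differ by at most $3\Delta$. The two values of $\MMD(\delta_y,\delta_{y'})^2$ differ by at most $5\Delta$. Polarization gives $\beta\leq(3+3+5)\Delta/2$.
\end{proof}

\begin{definition}
A \emph{periodic kernel} is a real Mercer kernel $K$ on $\R^n$ with $K(y,y)\leq1$ for which there are positive integers $N,\rho,L$ such that
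\begin{itemize}
\item $K(y+s,y'+s)=K(y,y')$ for $s\in N\Z^n$;
\item $K(y,y')=0$ for $|y-y'|\geq\rho$;
\item $\MMD_K(\delta_y,\delta_{y'})\leq L|y-y'|$.
\end{itemize}
It is given by $N,\rho,L$ and a program that evaluates $K$ at rational points to any precision.
\end{definition}
Such a kernel is $L$-Lipschitz in each argument.

\subsection{Tilings}

A tile set is a finite set of unit squares with coloured sides. A tiling assigns a tile to each point of $\Z^2$ so that adjacent sides have equal colours. We use two classical theorems. Berger~\cite{Berger} proved that no algorithm decides whether a tile set admits a tiling. Myers~\cite{Myers} constructed a tile set that admits a tiling but no computable tiling.

\section{Kernels defined by Gram systems}

\subsection{From matrices to kernels}

Fix a computable smooth function $\psi:\R^n\to[0,1]$ with $\psi(0)=1$, supported in $|y|\leq1/5$. Put $p=\psi/\|\psi\|_{L_2}$ and $\theta(z)=\int p(x)p(x-z)dx$. For a real positive semidefinite matrix $a$ indexed by $\Z^n$, with diagonal at most $1$, let
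$$
K_a(y,y')=\sum_{s,s'\in\Z^n}a(s,s')\,\psi(y-s)\,\psi(y'-s')\,\theta\big((y'-s')-(y-s)\big).
$$
This is a smooth Mercer kernel that agrees with $a$ on $\Z^n$. It is a periodic kernel if $a$ is periodic and banded, with computable entries. Let $T^s$ denote translation by $s$ in $\ell_2(\Z^n)$.

\begin{proposition}\label{lift}
Suppose that $a(s,s')=\langle b_s,b_{s'}\rangle$, where $b_s=\sum_{i=1}^r\gamma_i(s)T^s\xi_i$ with $\xi_i\in\ell_2(\Z^n)$ and bounded sequences $\gamma_i$. Then $K_a$ has a symbol $\sum_{i=1}^r f_ig_i$ with $g_i=\sum_s\gamma_i(s)\psi(\cdot-s)$. If the $\xi_i$ decay exponentially, the $f_i$ are Schwartz functions.
\end{proposition}
\begin{proof}
Let $p_i=\sum_m\xi_i(m)p(\cdot-m)$ and $f_i(x)=(2\pi)^{-n/2}\int p_i(z)e^{\ii x^Tz}dz$. By Plancherel's theorem, the kernel of $\sum_i f_ig_i$ consists of the inner products of the functions $\sum_ig_i(y)p_i(\cdot-y)$. For $y=s+z$ with $s\in\Z^n$ and $|z|\leq1/5$, this function is $\psi(z)\sum_mb_s(m)p(\cdot-m-z)$. For other $y$ it is zero. Its $m$th term is supported within distance $2/5$ of $m$, so the inner products are the values of $K_a$. If $\xi_i$ decays exponentially, then $p_i$, and hence $f_i$, is a Schwartz function.
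\end{proof}

If $a$ is periodic and banded, we can take for $b_s$ the columns of $a^{1/2}$, with one $\xi_i$ for each residue class. So $K_a$ always has a symbol of some finite rank. The square root, however, can be a very poor choice.

\begin{example}\label{root}
Let $n=1$, and let $\xi(t)=c\max(0,1-|t|/m)$ be a unit vector of $\ell_2(\Z)$, so that $c^2\leq3/(2m)$. Let $\gamma$ be a periodic sequence of signs containing every word of length $2m-1$, and put $a(s,s')=\gamma(s)\gamma(s')\langle T^s\xi,T^{s'}\xi\rangle$. Then $K_a$ has a symbol of rank one.

Now let $F$ be the symbol obtained from the positive square root of the integral operator of $K_a$, as in~\cite[Section 3.1]{Takhanov}. That operator is the tensor product of $a$ with a fixed operator on one cell. Also $a^{1/2}(s,s')=\gamma(s)\gamma(s')\xi(s-s')$, since the Fej\'er kernel is nonnegative. Hence, up to a linear isometry and overall signs, the vectors $F_s$, $s\in\Z$, run through all the vectors $(\pm\xi(t))_t$. Averaging over the signs shows that $\sup_y\|F_y-G_y\|^2\geq1-3R/(2m)$ for every $G$ of rank $R$.
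\end{example}

\subsection{Forcing a common inner product}

\begin{definition}
A \emph{Gram system} is a graph with a real label $c_{uv}\in[-1,1]$ on each edge. An \emph{exact solution} in $\C^r$ assigns unit vectors $w_u$ to the vertices so that $\langle w_u,w_v\rangle=c_{uv}$ on all edges. An \emph{$\eta$-solution} assigns vectors such that
$$
\big||w_u|^2-1\big|\leq\eta\ \text{ on vertices},\qquad |\re\langle w_u,w_v\rangle-c_{uv}|\leq\eta\ \text{ on edges}.
$$
The system has \emph{span} $\lambda$ if its vertices are points of $\Z^2$ and $|u-v|_\infty\leq\lambda$ on all edges. It is \emph{periodic} if it is also invariant under some lattice $N\Z^2$.
\end{definition}

Only real parts enter an $\eta$-solution, because MMD sees only $\re K^G$. We call a vector $t\in\{-1,0,1\}^Q$ \emph{$M$-balanced} if it has exactly $M$ entries $1$ and exactly $M$ entries $-1$. For an increasing map $\sigma:[Q]\to[Q']$ we write $\sigma t=\sum_lt_l\e_{\sigma(l)}$.

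\begin{proposition}\label{ramsey}
For all $Q,M,R$ and $\epsilon>0$ there is $Q'$ with the following property. For every positive definite $k:\Z^{Q'}\to\C^{R\times R}$ with $k(0)=I$ there are an increasing map $\sigma:[Q]\to[Q']$ and a positive semidefinite matrix $A$ such that $\|k(\sigma t)-A\|\leq\epsilon$ for all $M$-balanced $t\in\Z^Q$.
\end{proposition}
\begin{proof}
Suppose there is a counterexample $k_{Q'}$ for every $Q'\geq Q$. All their values have norm at most $1$. So a subsequence converges pointwise to a positive definite function $k$ on the group of finitely supported integer sequences. By Naimark's dilation theorem~\cite{Paulsen},
$$
k(t)=\iota^\ast\prod_iV_i^{t_i}\,\iota ,
$$
where $V_1,V_2,\dots$ are commuting unitaries on a separable Hilbert space and $\iota$ is an isometry from $\C^R$ into it.

Along a subsequence of indices, $V_i$ converges to an operator $P$ in the weak operator topology, and then $V_i^{-1}\to P^\ast$. The operators $P$ and $P^\ast$ lie in the commutative von Neumann algebra generated by the $V_i$. Multiplication is separately continuous in this topology. Therefore, with all limits taken along that subsequence,
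$$
\lim_{\sigma(1)\to\infty}\cdots\lim_{\sigma(Q)\to\infty}k(\sigma t)=\iota^\ast(P^\ast)^MP^M\iota=:A
$$
for every $M$-balanced $t$. The matrix $A$ is positive semidefinite. The iterated limit of $\max_t\|k(\sigma t)-A\|$ is zero, so this maximum is less than $\epsilon$ for some increasing $\sigma$. The same $\sigma$ and $A$ then work for some $k_{Q'}$, a contradiction.
\end{proof}

To use this, we place a graph in $\Z^Q$ so that all edges are balanced and all non-edges are long.

\begin{proposition}\label{embed}
For every positive integer $\lambda$ there are $Q$ and $M\geq9\lambda^2$ such that every graph of span $\lambda$ admits an explicit map $u\mapsto t_u\in\Z^Q$ with the following properties.
\begin{itemize}
\item[(i)] If $u,v$ are adjacent, then $t_v-t_u$ is $M$-balanced.
\item[(ii)] If $u\neq v$ are not adjacent, then $|t_v-t_u|_\infty\geq2$.
\item[(iii)] If the graph is invariant under $N\Z^2$ and $3\lambda$ divides $N$, then $t_{u+Nz}=t_u+\Lambda z$ for an injective linear map $\Lambda:\Z^2\to\Z^Q$.
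\end{itemize}
\end{proposition}
\begin{proof}
Split the vertices into their $9\lambda^2$ residue classes modulo $3\lambda$. A vertex has at most one neighbour in each class and none in its own. Let $h(u)$ be the vector with the $Q_0=9\lambda^2+2$ coordinates
$$
\lfloor u_1/\lambda\rfloor,\qquad\lfloor u_2/\lambda\rfloor,\qquad h_c(u)=\min\{2,{\rm dist}(u,c)\}\ \text{ for each class }c,
$$
where ${\rm dist}$ is the graph distance. Along an edge $uv$ each coordinate changes by at most $1$. Let $\ell_{uv}\leq Q_0$ be the number of coordinates that change.

Let $u\neq v$ be non-adjacent. If $|u-v|_\infty\geq2\lambda$, one of the first two coordinates differs by at least $2$. Otherwise let $c$ be the class of $u$. Every other member $u'$ of $c$ satisfies $|u'-v|_\infty>\lambda$, so $h_c(v)=2$, while $h_c(u)=0$.

It remains to equalize the numbers $\ell_{uv}$. Let $M=9\lambda^2Q_0$. Create disjoint ordered pools of new coordinates: one of size $Q_0$ for each unordered pair of distinct classes, and one of size $M$ for each class. For a vertex $u$ in class $c$ form a set $S_u$ as follows. For each neighbour $v$, lying in class $c'$, take the first $\ell_{uv}$ elements of the pool of $\{c,c'\}$. Then take initial elements of the pool of $c$ until $|S_u|=M$. For an edge $uv$ we have $|S_u\cap S_v|=\ell_{uv}$.

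Put $t_u=(h(u),-h(u),\mathbf 1_{S_u})$. On an edge, $t_v-t_u$ has $\ell_{uv}+(M-\ell_{uv})=M$ entries of each sign, which is (i). Property (ii) was shown above. Translation by $Nz$ adds $(N/\lambda)z$ to the first two coordinates of $h$, and changes neither the other coordinates of $h$ nor $S_u$. This gives (iii).
\end{proof}

\subsection{The reduction}

\begin{proposition}\label{transfer}
For all $\lambda,R$ and $0<\eta\leq1$ there are $\epsilon>0$ and an algorithm that converts a periodic Gram system of span $\lambda$, with computable labels, into a periodic kernel $K=K_a$ on $\R^2$ with the following properties.
\begin{itemize}
\item[(a)] If the system has an exact solution in $\C^r$, $r\leq R$, then $K$ has a symbol of rank at most $r$.
\item[(b)] If $\Delta(K,G)\leq\epsilon$ for a symbol $G$ of rank at most $R$, then the system has an $\eta$-solution in $\C^R$. If $G$ has computable features, there is a computable $\eta$-solution.
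\end{itemize}
\end{proposition}
\begin{proof}
\emph{Twins.} Let $m=2R+2$ and $\eta'=\eta/(4R+2)$. Replace each vertex $u$ by $m$ twins $mu+j\e_1$, $0\leq j<m$. Join twins of the same vertex with label $1$, and twins of adjacent vertices $u,v$ with label $c_{uv}$. The new system has span $m(\lambda+1)$, and exact solutions extend to it.

Conversely, suppose that vectors in $\C^R$ satisfy
\begin{equation}\label{edges}
|\re\langle w_u,w_v\rangle-c_{uv}|\leq\eta'\quad\text{on all edges of the new system},
\end{equation}
with no condition on their norms. Subtract the all-ones matrix from the real Gram matrix of a group of twins. The result has rank at most $2R+1<m$, so it is not strictly diagonally dominant. Hence some twin has $\big||w|^2-1\big|\leq(m-1)\eta'=\eta/2$. Choosing in each group any twin with $\big||w|^2-1\big|<\eta$ gives an $\eta$-solution of the original system. If the vectors are computable, this choice can be made computably. From now on we work with the new system.

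\emph{Construction.} Apply Proposition~\ref{embed}, after enlarging the period if necessary. Put $\kappa=4^{-M}$ and $\epsilon=\kappa\eta'/16$, and take $Q'$ from Proposition~\ref{ramsey}. These constants depend only on $\lambda,R,\eta$. We need an integer $2\times Q'$ matrix $\pi$ such that $\pi\sigma\Lambda$ is invertible for every increasing $\sigma:[Q]\to[Q']$, and
\begin{equation}\label{generic}
\pi\sigma(t_v-t_u)=\pi z\quad\Longrightarrow\quad\sigma(t_v-t_u)=z
\end{equation}
for all $\sigma$, all vertices $u,v$ and all $z\in\{-1,0,1\}^{Q'}$.

By (iii), the vectors $\sigma(t_v-t_u)-z$ lie in finitely many cosets $q+\sigma\Lambda\Z^2$. If $q\in\sigma\Lambda\R^2$, invertibility of $\pi\sigma\Lambda$ gives~\eqref{generic} on that coset. Otherwise it suffices that $(\pi\sigma\Lambda)^{-1}\pi q\notin\Z^2$. Each of these finitely many conditions defines an open dense set of real matrices $\pi$ that is invariant under scaling. So an integer $\pi$ exists, and it can be found by search.

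Number the maps $\sigma$ by $j(\sigma)=0,\dots,\binom{Q'}{Q}-1$, let $J=R\binom{Q'}{Q}$, and put
$$
y_{\sigma,u}=J\pi\sigma t_u+Rj(\sigma)\e_1\in\Z^2 .
$$
These points are distinct, by~\eqref{generic} with $z=0$ and by their residues modulo $J$. Define
$$
a(y_{\sigma,u},y_{\sigma,u})=1,\qquad a(y_{\sigma,u},y_{\sigma,v})=\kappa c_{uv}\ \text{ for edges }uv,
$$
and let all other entries be zero. Degrees are at most $M$, and $M\kappa\leq1/4$. So the restriction of $a$ to the points $y_{\sigma,u}$ has spectrum in $[3/4,5/4]$, and $a$ is positive semidefinite. It is banded, and invariant under the intersection of the lattices $J\pi\sigma\Lambda\Z^2$, which has finite index. Thus $K_a$ is a periodic kernel.

\emph{Proof of (a).} For $i\in[r]$ let
$$
\xi_i=2^{-Q'/2}\sum_{z\in\{0,1\}^{Q'}}\mathbf 1_{\{J\pi z+(i-1)\e_1\}} .
$$
On the support of $T^{y_{\sigma,u}}\xi_i$, the first coordinate equals $Rj(\sigma)+i-1$ modulo $J$. So vectors with different pairs $(\sigma,i)$ are orthogonal. For equal pairs, \eqref{generic} gives
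$$
\langle T^{y_{\sigma,u}}\xi_i,T^{y_{\sigma,v}}\xi_i\rangle=2^{-Q'}\,\#\{(z,z'):z,z'\in\{0,1\}^{Q'},\ z-z'=\sigma(t_v-t_u)\}.
$$
By (i) and (ii), this is $1$ if $u=v$, it is $\kappa$ if $uv$ is an edge, and it is $0$ otherwise. Given an exact solution $w$, put $b_s=\sum_i(w_u)_iT^s\xi_i$ for $s=y_{\sigma,u}$, and $b_s=0$ for all other $s$. Then $\langle b_s,b_{s'}\rangle=a(s,s')$, and Proposition~\ref{lift} applies.

\emph{Proof of (b).} Write $K^G$ in the form~\eqref{model} with $k(0)=I$ of size $R$. By Proposition~\ref{compare}, $|K-\re K^G|\leq6\epsilon$, and in particular $|g|^2\leq2$. Apply Proposition~\ref{ramsey} to the positive definite function $t\mapsto k(J\pi t)$. We obtain $\sigma$ and $A$ such that $\|k(y_{\sigma,v}-y_{\sigma,u})-A\|\leq\epsilon$ on every edge. The vectors $w_u=\kappa^{-1/2}A^{1/2}g(y_{\sigma,u})$ then satisfy
$$
|\re\langle w_u,w_v\rangle-c_{uv}|\leq(2\epsilon+6\epsilon)/\kappa=\eta'/2
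$$
on every edge, which gives~\eqref{edges}.

Each $w_u$ is obtained by applying one fixed matrix to the original features of $G$ at $y_{\sigma,u}$. The features are bounded, so~\eqref{edges} survives if this matrix is replaced by a close enough rational one. This proves the last assertion.
\end{proof}

\section{Gram systems that encode tilings}

Fix $r\geq2$ and let $\omega=e^{2\pi\ii/3}$. The next proposition is the source of the number $2r-1$. A Boolean value is stored as a phase that multiplies a whole orthonormal frame, and a mixture of two values needs twice the dimension.

\begin{proposition}\label{gadget}
There is a finite Gram system with distinguished vertices $o,q_1,q_2,q_3$ such that:
\begin{itemize}
\item[(a)] for any signs $s_1,s_2,s_3$ that are not all equal, it has an exact solution in $\C^r$ with $w_o=\ii\e_1$ and $w_{q_l}=\omega^{s_l}\e_1$;
\item[(b)] in every $0$-solution in $\C^{2r-1}$, the three numbers $\re\langle w_o,w_{q_l}\rangle$ belong to $\{\pm\sqrt3/2\}$ and are not all equal.
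\end{itemize}
\end{proposition}
\begin{proof}
Let $H$ be the graph on $\{0,\dots,6\}$ with edges $\{0,l\}$ and $\{l,l+3\}$ for $l\in[3]$, and a triangle on $\{4,5,6\}$. The assignment $z_0=1$, $z_l=\omega^{s_l}$ extends to a proper colouring of $H$ by cube roots of unity exactly when the signs are not all equal.

Let $Z$ consist of two indices $u,u'$ for each vertex $u$ of $H$. Take vertices $(\alpha,j)$ for $\alpha\in Z$ and $j\in[r]$. Join $(\alpha,j)$ to $(\beta,l)$ with label $0$ whenever $j\neq l$. Write $C^j_{\alpha\beta}$ for the inner product of the vectors at $(\alpha,j)$ and $(\beta,j)$, or for its real part in the case of a $0$-solution.

For $j\geq2$ we can impose an equation $C^1_{\alpha\beta}\pm C^j_{\gamma\zeta}=c$ by adding two vertices. Join the first to $(\alpha,1)$ and $(\gamma,j)$, both with label $1/\sqrt2$. Join the second to $(\beta,1)$ and $(\zeta,j)$ with labels $1/\sqrt2$ and $\pm1/\sqrt2$. Equality in Bessel's inequality forces their vectors to be $(w_{\alpha,1}+w_{\gamma,j})/\sqrt2$ and $(w_{\beta,1}\pm w_{\zeta,j})/\sqrt2$. Finally, join them to each other with label $c/2$. In this way we impose
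\begin{align*}
&C^1_{\alpha\beta}-C^j_{\alpha\beta}=0&&\text{for all }\alpha,\beta\in Z\text{ and }j\geq2,\\
&C^1_{u'v'}-C^2_{uv}=0,\qquad C^1_{u'v}+C^2_{uv'}=0&&\text{for all vertices }u,v\text{ of }H,\\
&C^1_{uv}+C^2_{vu}=-1&&\text{for all edges }uv\text{ of }H.
\end{align*}
Let $o=(0',1)$ and $q_l=(l,1)$.

For (a), take a proper colouring $z$, and put $z_{u'}=\ii z_u$ and $w_{\alpha,j}=z_\alpha\e_j$. Then $C^j_{\alpha\beta}=\bar z_\alpha z_\beta$, and all the equations hold.

For (b), the real matrices $C^j$ are all equal to one matrix $C$. The real Gram matrix of the vectors $w_{\alpha,j}$ is $C\otimes I_r$, and its rank is at most $4r-2$. So ${\rm rank}\,C\leq3$. With $X_{uv}=C_{uv}$ and $Y_{uv}=C_{u'v}$, the second line of equations says that
$$
C=\begin{pmatrix}X&-Y\\Y&X\end{pmatrix}.
$$
Thus $X+\ii Y$ is Hermitian and positive semidefinite, and its rank is half that of $C$. It therefore has rank one and unit diagonal, so $X_{uv}+\ii Y_{uv}=\bar z_uz_v$ with $|z_u|=1$ and $z_0=1$. On edges $\re(\bar z_uz_v)=-1/2$, that is, $z_v=\omega^{\pm1}z_u$. Since $H$ is connected, $z$ is a proper colouring by cube roots of unity. It remains to note that $\re\langle w_o,w_{q_l}\rangle=Y_{0l}=\operatorname{Im}z_l$.
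\end{proof}

\begin{proposition}\label{tiles}
There are $\lambda$ and $\eta>0$, depending only on $r$, and an algorithm that converts a tile set into a periodic Gram system of span $\lambda$ with the following properties. If there is a tiling, the system has an exact solution in $\C^r$. From any $\eta$-solution in $\C^{2r-1}$ one can compute a tiling.
\end{proposition}
\begin{proof}
A \emph{constraint} will mean the requirement that three Boolean variables, possibly repeated, are not all equal. One constraint expresses $x\neq x'$, and two constraints with an auxiliary variable express $x=x'$.

With variables saying that a given cell carries a given tile, the tiling rules form a periodic formula in conjunctive normal form. Introduce in each cell a variable standing for ``false'', and require it to be equal in adjacent cells. A clause then says that its literals and this variable are not all equal. The usual splitting with auxiliary variables turns this into constraints. We obtain a periodic system of constraints that is satisfiable if a tiling exists, and from whose solutions tilings can be read off.

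We now make the system local, with bounds independent of the tile set. Draw its variable--constraint incidence graph periodically in the plane, using rational polygonal arcs in general position and allowing crossings. Let $W_x$ be the union of the node of a variable $x$ and the arcs leaving it. These sets are compact and connected, and no point lies in more than three of them. By periodicity and compactness, for a large enough integer $m$, each closed square of the grid $m^{-1}\Z^2$ meets at most three sets $W_x$ and contains at most one constraint node. Such an $m$ can be found by search.

Give each square a copy of every variable $x$ such that it meets $W_x$. Require copies of the same variable in touching squares to be equal. Impose each original constraint on the copies in a square containing its node. The new system is equivalent to the old one. It has boundedly many variables and constraints per square, and each constraint involves only its own square and those touching it.

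For each variable $x$ of the new system take two vertices $o_x,q_x$. For each constraint on $x_1,x_2,x_3$ take a fresh copy of the system of Proposition~\ref{gadget}, and join $o_{x_l}$ to $o$ and $q_{x_l}$ to $q_l$ with label $1$. The number of vertices per square is bounded in terms of $r$. Replacing squares by blocks of $\Z^2$ of a fixed size gives a periodic Gram system of some span $\lambda=\lambda(r)$.

A satisfying assignment of signs $s_x$ gives an exact solution with $w_{o_x}=\ii\e_1$ and $w_{q_x}=\omega^{s_x}\e_1$. For the converse, consider the finite subsystem belonging to one constraint and its variables. There are finitely many such subsystems up to isomorphism. In a $0$-solution, vectors joined with label $1$ coincide. By Proposition~\ref{gadget}(b) and compactness, there is therefore $\eta>0$ such that in every $\eta$-solution in $\C^{2r-1}$ the three numbers $\re\langle w_{o_{x_l}},w_{q_{x_l}}\rangle$ exceed $1/2$ in absolute value and do not all have the same sign. So the signs of $\re\langle w_{o_x},w_{q_x}\rangle$ can be computed, and they satisfy all constraints.
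\end{proof}

\section{An algorithm that uses $nr$ moments}

The search for local moments is infinite in two respects: the functions $f_i$ may live at arbitrarily high frequencies, and the features must be chosen on all of $\R^n$. We first remove the former obstacle without increasing the rank.

\begin{proposition}\label{band}
Let $K$ be a periodic kernel, let $\tau\in(0,1)$ be rational, and suppose that $e_K(r)<\tau^2/(2400r^3)$. There is an integer $B$, computable from $n,r,L,\tau$, such that
$$
|K(y,y')-\re\,g(y)^\ast k(y'-y)g(y')|\leq\tau\quad\text{for all }y,y',
$$
for some $g:\R^n\to\C^r$ with $|g|\leq2$ and some $k(t)=\int_{[0,B]^n}e^{\ii x^Tt}dS(x)$. Here $S$ is a measure with positive semidefinite matrix values and $\|k(0)\|\leq1$.
\end{proposition}
\begin{proof}
Let $\eta=\tau/(20r^{3/2})$. By Proposition~\ref{compare} there is $G$ of rank at most $r$ with $|K-\re K^G|\leq\eta^2$. In particular $\|G_y\|^2\leq2$. Let $\Pi$ be the orthogonal projection onto the span $E$ of all the $G_y$. Since $G_{y-z}\in E$,
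\begin{equation}\label{almost}
\|(I-\Pi)U^zG_y\|^2\leq\|U^yG_y-U^{y-z}G_{y-z}\|^2\leq L^2|z|^2+4\eta^2 .
\end{equation}
The probability density $\varphi_B(z)=\prod_l(1-\cos Bz_l)/(\pi Bz_l^2)$ has characteristic function $\prod_l\max(0,1-|x_l|/B)$. Choose $B$ so that $\int\varphi_B(z)\min(2,L^2|z|^2)dz\leq\eta^2$.

Partition $\R^n$ into cubes $c$ of side $B$, with a uniformly random shift. Let $P_c$ be multiplication by the indicator of $c$, and put
$$
\Theta=\sum_cP_c\Pi P_c,\qquad q(v)=\langle v,(I-\Theta)v\rangle .
$$
Then $0\leq\Theta\leq I$ and ${\rm Tr}\,\Theta\leq r$. Two points $x,x'$ share a cube with probability $\int\varphi_B(z)e^{\ii(x-x')^Tz}dz$. Hence $\mathbb E\langle v,\Theta v\rangle=\int\varphi_B(z)\|\Pi U^zv\|^2dz$. The left side of~\eqref{almost} is also at most $2$, so $\mathbb E\,q(G_y)\leq5\eta^2$ for each $y$.

Choose a basis $G_{y_j}$ of $E$ whose determinant, in an orthonormal basis of $E$, is in absolute value at least half the supremum over such choices. By Cramer's rule, each $G_y$ is a combination of the $G_{y_j}$ with coefficients of modulus at most $2$. Fix a shift for which $\sum_jq(G_{y_j})\leq5r\eta^2$. The Cauchy--Schwarz inequality then gives $q(G_y)\leq20r^2\eta^2$ for all $y$ at once.

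Let $\Pi'$ be the spectral projection of $\Theta$ for the eigenvalues greater than $r/(r+1)$. Its rank is at most $r$, and $I-\Pi'\leq(r+1)(I-\Theta)$. So the symbol $G'_y=\Pi'G_y$ satisfies $\|G_y-G'_y\|^2\leq40r^3\eta^2$, and
$$
|K-\re K^{G'}|\leq\eta^2+2\sqrt2\,(40r^3)^{1/2}\eta\leq\tau .
$$
The projection $\Pi'$ commutes with every $P_c$. Its range therefore has an orthonormal basis $f_i$ in which each $f_i$ is supported in a single cube $x_i+[0,B]^n$ of the partition. Put
$$
k_{ij}(t)=e^{-\ii x_i^Tt}\langle f_i,U^tf_j\rangle,\qquad g_i(y)=e^{\ii x_i^Ty}\langle f_i,G_y\rangle,
$$
and pad with zeros to size $r$. Since $k_{ij}=0$ unless $x_i=x_j$, the function $k$ has the required form and $g(y)^\ast k(y'-y)g(y')=K^{G'}(y,y')$.
\end{proof}

The second obstacle is handled by solving the problem on an infinite column, which is a finite task, and then overlaying $n$ families of columns.

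\begin{proposition}\label{algorithm}
For every $n$ there are $c_n>0$ and an algorithm with the following behaviour. Given a periodic kernel $K$ on $\R^n$, an integer $r\geq1$ and a rational $\epsilon\in(0,1]$, it halts and either reports correctly that $e_K(r)\geq c_n\epsilon^4/r^3$, or outputs a symbol $G$ of rank at most $nr$, with computable periodic features, such that $\Delta(K,G)\leq\epsilon$.
\end{proposition}
\begin{proof}
Rescale so that $N=1$. Constants in $O(\cdot)$ will depend only on $n$. Let $\tau$ be $\epsilon^2$ times a small rational constant depending on $n$, and compute $B$ from Proposition~\ref{band}. Choose a Gaussian $\Gamma(t)=e^{-c|t|^2}$ with $\Gamma\geq1-\tau$ for $|t|\leq\rho$, and an integer $W\geq\rho$ with $\Gamma\leq\tau$ for $|t|\geq W$.

\emph{A finite search.} By moving the measure $S$ to a fine grid and rounding, we compute a finite list of functions
\begin{equation}\label{trig}
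k(t)=\sum_{l=1}^m\bar v_lv_l^Te^{\ii x_l^Tt},\qquad \|k(0)\|\leq2,
\end{equation}
with rational $x_l\in[0,B]^n$ and $v_l\in\C^r$, such that every function $k$ of the form in Proposition~\ref{band} is within $\tau$ of a member of the list on $|t|\leq W+1$. Let $\Sigma$ be a finite rational $\tau$-net in the ball of radius $2$ in $\C^r$. Choose $h$, the reciprocal of an integer, with $(B+L)h\leq\tau$ and $2\sqrt n\,h\leq1$. Let $P\geq W/\tau$ be a multiple of $n$, and let $\Omega=\R\times[0,P]^{n-1}$.

For each $k$ in the list, ask whether there is $g:\Omega\cap h\Z^n\to\Sigma$ with
\begin{equation}\label{test}
|K(s,s')-\re\,g(s)^\ast k(s'-s)g(s')|\leq14\tau\quad\text{whenever }|s-s'|\leq W+1 .
\end{equation}
Here the left side is replaced by a rational number within $\tau$ of it, computed once for each of the finitely many cases modulo translation by $\e_1$. Cut $\Omega$ into blocks of length $W+2$. Then~\eqref{test} relates only equal or consecutive blocks, so the question is whether a finite directed graph has a two-sided infinite path, that is, a cycle. This is decidable, and a cycle gives a periodic $g$.

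If $e_K(r)<\tau^2/(2400r^3)$, rounding the pair from Proposition~\ref{band} gives an error of at most $\tau+4\tau+8\tau$, so some $k$ passes the test. If none passes, we may therefore report the lower bound.

Otherwise fix a successful $k$ and a periodic $g$, and extend $g$ to $\Omega$ by multilinear interpolation. The function $k$ is $O(B)$-Lipschitz and $K$ is $L$-Lipschitz in each argument. Hence
$$
\re\,g(y)^\ast k(y'-y)g(y')=K(y,y')+O(\tau)\quad\text{for }y,y'\in\Omega,\ |y-y'|\leq W .
$$

\emph{Patching.} If $n=1$, put $\tilde g=g$ and $\tilde k=k$. If $n\geq2$, consider for $j=0,\dots,n-1$ the partition of $\R^n$ into the columns
$$
\Omega+s,\qquad s\in\{0\}\times(jP/n+P\Z)^{n-1}.
$$
All these $s$ are periods of $K$. Let $\ell_j(y)$ be the distance from $y$ to the walls of the $j$th partition. Each of the last $n-1$ coordinates of $y$ is closer than $P/(2n)$ to $jP/n+P\Z$ for at most one $j$. So $\max_j\ell_j(y)\geq P/(2n)$. The functions $\chi_j=\ell_j/(\sum_i\ell_i^2)^{1/2}$ are therefore $O(1/P)$-Lipschitz, and $\sum_j\chi_j^2=1$.

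On each column $\Omega+s$ of the $j$th partition put $g^{(j)}(y)=\chi_j(y)g(y-s)$. This function is continuous and periodic. Let $|y-y'|\leq W$. Then $\chi_j(y')=\chi_j(y)+O(\tau)$, and $\chi_j(y)=O(\tau)$ if $y$ and $y'$ lie in different columns. In either case
$$
\re\,g^{(j)}(y)^\ast k(y'-y)g^{(j)}(y')=\chi_j(y)^2K(y,y')+O(\tau).
$$
Let $\tilde g=(g^{(0)},\dots,g^{(n-1)})$ and $\tilde k=k\oplus\dots\oplus k$. Summing over $j$, and using the choice of $\Gamma$ and $W$, we get
$$
\re\,\Gamma(y'-y)\,\tilde g(y)^\ast\tilde k(y'-y)\tilde g(y')=K(y,y')+O(\tau)\quad\text{for all }y,y'\in\R^n .
$$

\emph{The symbol.} Write $\tilde k$ in the form~\eqref{trig}, now with $v_l\in\C^{nr}$. Write $\Gamma(t)=\int\phi(x)^2e^{\ii x^Tt}dx$ with a Gaussian $\phi$. For a large number $A$ put
$$
(f_1(x),\dots,f_{nr}(x))^T=\sum_lv_l\,\phi(x-x_l)\,e^{\ii lA|x|^2}.
$$
In $\langle f_i,U^tf_j\rangle$ the terms with equal indices $l$ add up to $\Gamma(t)\tilde k_{ij}(t)$. Each of the other terms is a Gaussian integral, bounded by an explicit multiple of $A^{-n/2}$ uniformly in $t$. So for a computable $A$ the symbol $G=\sum_if_i\tilde g_i$ satisfies $|K-\re K^G|=O(\tau)$. Proposition~\ref{compare} gives $\Delta(K,G)=O(\sqrt\tau)$, which is at most $\epsilon$ by the choice of $\tau$.
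\end{proof}

To obtain~\eqref{twosided}, run the algorithm with $\epsilon=1,1/2,1/4,\dots$. If it reports a lower bound, stop and output $b=2\epsilon$. This is justified by the previous run, or by the trivial bound $e_K\leq2$. If it outputs a symbol with $\epsilon\leq\gamma$, stop and output $b=\epsilon$.

\section{Computability of the intrinsic dimensionality}

We can now prove the main result.

\begin{proposition}\label{main}
For every $r\geq2$ there is $\epsilon_r>0$ such that the following holds in every dimension $n\geq2$.
\begin{itemize}
\item[(a)] No algorithm distinguishes smooth periodic kernels that have a symbol of rank at most $r$ from those with $e_K(2r-1)\geq\epsilon_r$.
\item[(b)] There is a smooth periodic kernel $K$ that has a symbol of rank at most $r$, while $\Delta(K,G)>\epsilon_r$ for every symbol $G$ of rank at most $2r-1$ with computable features.
\end{itemize}
\end{proposition}
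\begin{proof}
Let $n=2$. Apply Proposition~\ref{tiles} to a tile set, and then Proposition~\ref{transfer} with $R=2r-1$. The resulting $\epsilon=\epsilon_r$ depends only on $r$. If there is a tiling, the kernel has a symbol of rank at most $r$. If there is none, $e_K(2r-1)\geq\epsilon_r$. So (a) follows from Berger's theorem. For (b) start from Myers' tile set. A symbol $G$ violating (b) would give a computable $\eta$-solution, and hence a computable tiling.

For $n>2$ put a copy of the matrix $a$ on each plane $\Z^2\times\{z\}$, $z\in\Z^{n-2}$, with zero entries between different planes. The proof of Proposition~\ref{transfer}(a) applies with the same $\xi_i$, and the proof of part (b) needs only one of the planes.
\end{proof}

In particular, no algorithm can achieve~\eqref{twosided} with $e_K(2r-1)$ on the left. This remains true if the first term on the right is replaced by any function of $d_K(r)$ that vanishes at zero. In the plane, on the other hand, Proposition~\ref{algorithm} approximates the kernel in (b) arbitrarily well by $2r$ computable features. So the two bounds meet.

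\begin{proposition}\label{dichotomy}
Fix $R\geq r\geq2$. Given a periodic kernel $K$ on $\R^2$ and a rational $\epsilon\in(0,1]$, the problem of distinguishing $e_K(r)=0$ from $e_K(R)>\epsilon$ is decidable if and only if $R\geq2r$.
\end{proposition}
\begin{proof}
If $R\geq2r$, run the algorithm of Proposition~\ref{algorithm}. It outputs a symbol in the first case and cannot do so in the second. If $R\leq2r-1$, apply Proposition~\ref{main}(a) with $\epsilon<\epsilon_r$.
\end{proof}

Finally, the same gap occurs for decaying kernels with Schwartz symbols of finite rank. Such symbols satisfy all the hypotheses under which~\eqref{svd} is proved in~\cite{Takhanov}.

\begin{proposition}\label{schwartz}
Let $r\geq2$.
\begin{itemize}
\item[(a)] Among computable kernels on $\R^2$ that have a Schwartz symbol of finite rank, no algorithm distinguishes those with a Schwartz symbol of rank at most $r$ from those with $d_K(2r-1)>0$.
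\item[(b)] There is $\epsilon'_r>0$ such that, for kernels $K=K_a$ on $\R$ given by a finite matrix $a$, it is NP-hard to distinguish those with a Schwartz symbol of rank at most $r$ from those with $e_K(2r-1)\geq\epsilon'_r$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Let $K_a$ be the kernel built from a tile set, and let $K(y,y')=e^{-|y|^2}K_a(y,y')e^{-|y'|^2}$. The nonzero part of $a$ is banded with spectrum in $[3/4,5/4]$, so the binomial series shows that the columns of $a^{1/2}$ decay exponentially. Multiplying the features in Proposition~\ref{lift} by $e^{-|y|^2}$ gives a Schwartz symbol of $K$ of finite rank. If there is a tiling, the finitely supported vectors $\xi_i$ of Proposition~\ref{transfer} give one of rank at most $r$.

Conversely, suppose that $d_K(2r-1)=0$. Then $K$ is a uniform limit of kernels $K^G$ with ${\rm rank}\,G\leq2r-1$. Multiply the features by a bounded continuous function that equals $e^{|y|^2}$ on a large ball. This shows that $K_a$ is such a limit on every ball. For a finite part of the Gram system, the proof of Proposition~\ref{transfer}(b) needs the inequality $|K_a-\re K^G|\leq6\epsilon$ only on a fixed finite set of points. So every finite part has an $\eta$-solution in $\C^{2r-1}$. By compactness the whole system has one, and there is a tiling.

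(b) Satisfiability of a finite system of not-all-equal constraints on triples is NP-hard~\cite{Schaefer}. On a grid of polynomial size, give each variable its own horizontal segment and each constraint its own vertical segment, with parallel segments well separated and all perpendicular ones crossing. Let $W_x$ be the union of the segment of $x$ and the segments of the constraints containing $x$. Each square meets at most four of these sets. The proof of Proposition~\ref{tiles} now gives a finite Gram system, in a box of polynomial size, whose span depends only on $r$.

Repeat the proof of Proposition~\ref{transfer} with $\pi:\Z^{Q'}\to\Z$ given by $\pi t=\sum_lt_lq^l$, where $q=2\max_u|t_u|_\infty+2$. A nonzero integer vector with entries smaller than $q$ in absolute value has a nonzero image, so~\eqref{generic} holds. Since $Q$ and $Q'$ depend only on $r$, the points $y_{\sigma,u}$ lie in an interval of polynomial length, and the entries of $a$ belong to a fixed finite set. The reduction thus takes polynomial time. The rest of the proof is unchanged. In the satisfiable case the features are smooth and compactly supported and the $f_i$ are Schwartz functions, so the symbol is a Schwartz function.
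\end{proof}

\end{document}
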